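\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{Lossy Compression of Discrete Memoryless Sources with Pure Differential Privacy: Optimality of Coupled Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossy compression of a discrete memoryless source $(X,Y)$ is considered under the requirement that the message be $\epsilon$-differentially private, in the pure sense, with respect to each symbol of $Y^n$. The encoder observes both sources and shares no randomness with the decoder. For fixed finite alphabets and $0<\epsilon<\infty$, we show that every point of the optimal rate-distortion-equivocation region can be approached within $\delta$, with no loss in $\epsilon$, by a code whose blocklength and worst-case running time are polynomial in $1/\delta$. The code couples polar codes on a two-dimensional array and is found by a randomized polynomial-time procedure. A variant compresses any $\epsilon$-private finite memoryless mechanism to within $\delta$ of its mutual information on every database, and reproduces the law of each output symbol within $\delta$. Standard polar codes do not suffice. For a uniform binary source under Hamming distortion, they need asymptotically twice the optimal $\epsilon$ to attain the rate-distortion bound, whichever encoder is used.
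\end{abstract}

\section{Introduction}

Data that are released under a privacy constraint usually have to be compressed as well. Both tasks introduce distortion, and one would like the same distortion to serve both. Adding noise and then compressing losslessly does not achieve this, since rate is spent on describing the noise.

Yamamoto \cite{Yam83} determined the best joint tradeoff when privacy is measured by equivocation, and Mokhtarinezhad, Kliewer and Simeone \cite{MKS15} attained it with polar codes. Equivocation is an average, however, and it allows some records to be disclosed entirely. Pure differential privacy \cite{DMNS06} protects every record of every database. Its relation to rate-distortion quantities is studied in \cite{WYZ16}, and the compression of private mechanisms in \cite{BS15,FT21,SCBKT22,LCOL24}. The closest result to ours is the Poisson private representation \cite{LCOL24}. With shared randomness, it simulates any mechanism exactly at nearly its mutual information. It turns pure privacy $\epsilon$ into $2\alpha\epsilon$ for a parameter $\alpha>1$, and its running time is exponential in the mutual information. Both costs remain in the recent variant \cite{FGLG26}. The method of \cite{FT21} preserves $\epsilon$, but it rests on a pseudorandom generator, and its rejection sampler needs exponentially many trials when the input is an entire database.

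Polar codes \cite{Ari09} are the natural candidate for removing the exponential cost. They attain the rate-distortion bound \cite{KU10,HY13}, they polarize at a blocklength that is polynomial in the inverse gap \cite{GX15}, and they can simulate memoryless channels \cite{CBK18,SBPW24,RPK26}. These guarantees concern typical inputs or the law of the reconstruction. Pure privacy instead constrains ratios of exponentially small probabilities, for all inputs and for everything that the decoder sees.

Here we add pure differential privacy to the model of \cite{Yam83,MKS15}. For a memoryless source on fixed finite alphabets and $0<\epsilon<\infty$, Theorem~\ref{thm:main} approaches the entire optimal region within $\delta$, with exactly the prescribed $\epsilon$ and with complexity polynomial in $1/\delta$. The design of the code is randomized. Once it has succeeded, privacy holds for all inputs, without computational assumptions. We know of no earlier scheme that combines optimal rate, lossless pure privacy and polynomial complexity in this sense. Proposition~\ref{prop:db} removes the source statistics when $X=Y$. Unlike \cite{LCOL24}, we treat only memoryless mechanisms and reproduce them only approximately. Proposition~\ref{prop:two} shows that a new codebook is needed: on a uniform binary source at the rate-distortion bound, the code of \cite{MKS15} loses exactly a factor of two in $\epsilon$ under its best encoder.

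The main idea is to build one codebook that has many different successive cancellation encoders. In each block, any given input and output are atypical for only a few of them. By the inequality of arithmetic and geometric means, a randomly chosen encoder then outputs \emph{every} codeword with probability at least a known product weight. One rejection step makes the law equal to that weight, whose privacy can be read off symbol by symbol.

\textit{Notation:} We write $A^i=(A_1,\dots,A_i)$, $[1:n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are binary, and $h_2$ is the binary entropy function. Boldface letters denote blocks of symbols, and a pmf or channel evaluated on blocks means its memoryless extension. Two sequences are \emph{neighbors} if they differ in one position. Distances between distributions are in total variation.

\section{System Model and Preliminary Results}

The pairs $(X_t,Y_t)$, $t\in[1:n]$, are i.i.d.\ with pmf $Q(x,y)$ on a finite set $\mathcal X\times\mathcal Y$, where $Q(y)>0$ for all $y$. As in \cite{MKS15}, the encoder observes both sequences, $X^n$ is to be reconstructed, and $Y^n$ is private. The reconstruction alphabet $\hat{\mathcal X}$ is finite, and the distortion measure is $d:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$.

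\begin{defn}[Code]
An $(n,R,D,\Delta,\epsilon)$ code has a randomized encoder, which maps $(X^n,Y^n)$ to a message $M$ with at most $2^{nR}$ values, and a decoder, which maps $M$ to $\hat X^n$. They satisfy
\begin{equation}
\frac1n\sum_{t=1}^n\E\, d(X_t,\hat X_t)\le D,\qquad \frac1nH(Y^n|M)\ge\Delta,
\end{equation}
and, for all messages $\omega$ and all neighbors $y^n,\tilde y^n$,
\begin{equation}
\Pr[M=\omega|Y^n=y^n]\le e^{\epsilon}\Pr[M=\omega|Y^n=\tilde y^n].\label{eq:dp}
\end{equation}
\end{defn}

\begin{defn}[Private rate-distortion-equivocation region]
The region $\mathcal R^*(\epsilon)$ contains the triples $(R,D,\Delta)$ such that, for every $\delta>0$, an $(n,R+\delta,D+\delta,\Delta-\delta,\epsilon)$ code exists for some $n$.
\end{defn}

\begin{rem}
For $X=Y$, condition \eqref{eq:dp} is ordinary pure differential privacy and does not involve $Q$. In general it averages over $X^n$ given $Y^n$, as in the framework of \cite{KM14}. The code is public, and only the encoder's coins are hidden. As usual for randomized rounding, an arithmetic operation or a toss of a coin of computed bias counts as one step. Bit complexity is addressed in Remark~\ref{rem:bits}.
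\end{rem}

\subsection{Preliminaries}

A test channel $W(\hat x|x,y)$ is called \emph{$\epsilon$-private} if the induced channel $V(\hat x|y)=\sum_xQ(x|y)W(\hat x|x,y)$ satisfies
\begin{equation}
V(\hat x|y)\le e^\epsilon\, V(\hat x|\tilde y)\quad\text{for all }\hat x,y,\tilde y.\label{eq:ldp}
\end{equation}
Let $\mathcal R(\epsilon)$ be the set of triples for which
\begin{equation}
R\ge I(XY;\hat X),\quad D\ge\E\,d(X,\hat X),\quad\Delta\le H(Y|\hat X)\label{eq:region}
\end{equation}
hold for some $\epsilon$-private test channel.

\begin{lem}\label{lem:outer}
$\mathcal R^*(\epsilon)\subseteq\mathcal R(\epsilon)$.
\end{lem}
\begin{IEEEproof}
Given a code, let $(X,Y,\hat X)$ be the triple $(X_t,Y_t,\hat X_t)$ at a uniformly random position $t$. Independence of the source pairs gives
\[
H(M)\ge\sum_tI(X_tY_t;\hat X_t)\ge nI(XY;\hat X).
\]
Also $H(Y^n|M)\le\sum_tH(Y_t|\hat X_t)\le nH(Y|\hat X)$. To obtain \eqref{eq:ldp}, sum \eqref{eq:dp} over the messages with $\hat x_t=\hat x$, and average over the other private symbols and over $t$. The set of $\epsilon$-private test channels is compact, so we may let $\delta\to0$.
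\end{IEEEproof}

Next, let $(S^m,Z^m)$ be i.i.d.\ copies of a finite-valued pair $(S,Z)$, where $Z\in\{0,1\}^r$ and $m$ is a power of two. Let $G_m$ be the $m\times m$ Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Multiply each of the $r$ bit planes of $Z^m$ by $G_m$, and list the results plane after plane as $U^{rm}$. Successive cancellation computes the probabilities $P(u_i|u^{i-1},s^m)$ in polynomial time \cite{Ari09,HY13}. We set them to $1/2$ when the condition has probability zero. Put $H_i=H(U_i|U^{i-1},S^m)$. The following standard form of polarization is derived from \cite{GX15} in the Appendix.

\begin{lem}\label{lem:pol}
For all $r$ and $C$ there are $c$ and $\delta_0>0$ such that the following holds for every pair $(S,Z)$, every $\delta<\delta_0$ and every power of two $m\ge\delta^{-c}$. At least $m(H(Z|S)-\delta)$ indices have $H_i\ge1-m^{-C}$, and at least $m(r-H(Z|S)-\delta)$ indices have $H_i\le m^{-C}$.
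\end{lem}

\section{Optimality of Coupled Polar Codes}

Fix $0<\epsilon<\infty$ and an $\epsilon$-private test channel, and put $\Lambda=e^\epsilon$. We replace $\hat X$ by $Z\in\mathcal Z=\{0,1\}^r$, which consists of a binary label of $\hat X$ and one independent fair bit. This affects neither \eqref{eq:ldp} nor \eqref{eq:region}, and it ensures that $H_0\triangleq H(Z|XY)\ge1$. We keep the names $W$ and $V$ for the resulting channels, and write $P=QW$ for the joint pmf. Throughout, $\delta$ is sufficiently small. This threshold and all implied constants depend only on the alphabets, $d_{\max}$, $\epsilon$ and $V$.

\subsection{Lossy source coding via coupled polar codes}

All sizes are determined by the polar length $m$:
\begin{gather*}
N=m^3,\quad k=N^4,\quad\ell=k^3,\quad n=m(\ell+k^2)^2N,\\
\eta=N^{-30},\quad\Gamma=(N+1)^{|\mathcal Y||\mathcal Z|},\quad\theta=\eta^2/(2\Gamma^2).
\end{gather*}
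Choose $C$, depending only on the alphabets, so that $\zeta=m^{-C}$ satisfies $rN\sqrt{2\zeta}\le\eta\theta$ for all $m\ge2$. Take $c\ge4$ from Lemma~\ref{lem:pol} applied with $C+1$, and let $m$ be the least power of two with $m\ge\delta^{-c}$. Finally, let $J=\lceil\delta^{-2}\rceil$. Since $n\le N^{26}$, we have
\begin{equation}
Jn\eta\le\delta^2,\qquad J/m=O(\delta^2).\label{eq:small}
\end{equation}
An index $i$ is \emph{high} if $H_i\ge1-\zeta$, and \emph{low} if $H_i\le\zeta$.

\subsubsection{One syndrome for all types}
We start from the staircase arrangement of Hassani and Urbanke \cite{HU14}. A \emph{block} $\bz\in\mathcal Z^N$ is split into $m^2$ rows of length $m$, and each row is transformed into $w=rm$ bits as above. Bit $i$ of row $j$ is assigned the time $i+j$. Each of the times $w+1,\dots,m^2+1$ carries exactly one bit of every index $i$, and we call these times \emph{full}. Fewer than $w^2$ bits lie at other times. Let
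\[
f_0=\lfloor m(H_0-7\delta)\rfloor,\quad\rho=\frac{f_0}m,\quad f=f_0(m^2-w+1).
\]
Note that $f\le rN$. Draw a uniform binary $f_0\times w$ matrix $\Psi$. The \emph{syndrome} $h(\bz)\in\{0,1\}^f$ is obtained by applying $\Psi$ to the $w$ bits of each full time.

Let $\mathcal T$ be the set of joint types on $\mathcal Y^N\times\mathcal Z^N$, so that $|\mathcal T|\le\Gamma$. A \emph{model} $P'$ is one of the following pmfs of a pair $(S,Z)$:
\begin{itemize}
\item $P$, with $S=(X,Y)$;
\item $T$ or $T_YV$ for some $T\in\mathcal T$, with $S=Y$.
\end{itemize}
Write $H'$ for $H(Z|S)$ under $P'$. For each model, select $f_0+\lceil\delta m\rceil$ indices of which at most $m(\rho+3\delta-H')^+$ fail to be high. Lemma~\ref{lem:pol} makes this possible. Except with probability $(2\Gamma+1)2^{-\delta m}$, the selected columns of $\Psi$ have rank $f_0$ for every model. We assume this, and let $\mathcal F(P')$ index $f_0$ independent columns among them.

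The \emph{sampler} of a model takes a block $\bs$ and a target $a\in\{0,1\}^f$, and runs through the times in increasing order. It draws each bit from $P'(u_i|u^{i-1},s^m)$, computed within the bit's own row, with one exception. At a full time, the bits with index in $\mathcal F(P')$ are instead \emph{solved} for, so that the syndrome agrees with $a$. The output is $\bz$ with probability
\begin{equation}
2^f\,\one\{h(\bz)=a\}\,A_{P'}(\bz|\bs),\label{eq:sampler}
\end{equation}
where $A_{P'}$ is $2^{-f}$ times the product of the probabilities of the drawn bits. Thus $A_{P'}$ is efficiently computable, and it is the output law when $a$ is uniform.

\begin{lem}\label{lem:stair}
We have $A_{P'}(\bz|\bs)\ge2^{-f}P'(\bz|\bs)$ whenever $P'(\bs)>0$. If $(\bs,\bz)$ is drawn i.i.d.\ from $P'$, then except with probability $\theta$,
\[
A_{P'}(\bz|\bs)\ge(1-\eta)\,2^{-N(\rho+3\delta-H')^+}P'(\bz|\bs).
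\]
\end{lem}
\begin{IEEEproof}
If $P'(\bz|\bs)>0$, the ratio $A_{P'}/P'$ is the product of $1/(2p)$ over the $f$ solved bits, where $p$ is the conditional probability of the bit. Each factor is at least $1/2$. This gives the first claim, and it also bounds the contribution of the at most $N(\rho+3\delta-H')^+$ solved bits that are not high.

For a high bit, Pinsker's inequality gives $\E|2p-1|\le\sqrt{2\zeta}$. By Markov's inequality, the sum of $|2p-1|$ over the high solved bits exceeds $\eta$ with probability at most $rN\sqrt{2\zeta}/\eta\le\theta$. Otherwise their factors have product at least $1-\eta$.
\end{IEEEproof}

For a block $\by$ of type $T_{\by}$, define the mixture
\begin{equation}
A(\bz|\by)=(1-\eta)A_{T_{\by}V}(\bz|\by)+\frac{\eta}{|\mathcal T|}\sum_{T\in\mathcal T}A_T(\bz|\by).\label{eq:mix}
\end{equation}
It has a sampler of the form \eqref{eq:sampler}, which first picks a model at random. Let $\tau=2^{-\lceil N(\rho+5\delta)\rceil}$. A permutation $\sigma$ of the $N$ positions is \emph{bad} for $(\by,\bz)$ if
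\[
A(\sigma\bz|\sigma\by)<(1-2\eta)\min\{V(\bz|\by),\tau\}.
\]

\begin{lem}\label{lem:perm}
For every pair $(\by,\bz)$, a uniformly random permutation is bad with probability at most $\eta$.
\end{lem}
\begin{IEEEproof}
We may assume $V(\bz|\by)>0$. Let $T$ be the joint type, $H_T$ its conditional entropy $H(Z|Y)$, and $D_T=D(T\|T_YV)$. Then $T(\bz|\by)=2^{-NH_T}$ and $V(\bz|\by)=2^{-N(H_T+D_T)}$. The permuted pair is uniform on the type class. This class has probability at least $1/\Gamma$ under $T$, and at least $2^{-ND_T}/\Gamma$ under $T_YV$ \cite{CK81}.

Apply Lemma~\ref{lem:stair} to the model $T$. Except with probability $\Gamma\theta\le\eta$,
\[
A(\sigma\bz|\sigma\by)\ge\frac{\eta}{2\Gamma}\,2^{-N\max\{H_T,\;\rho+3\delta\}}.
\]
Since $2^{\delta N}\ge2\Gamma/\eta$, the right side is at least $\min\{V(\bz|\by),\tau\}$ if $2^{ND_T}\ge2\Gamma/\eta$, and also if $H_T\le\rho+4\delta$.

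In the remaining case, $D_T=O(N^{-1}\log N)$ and $H_T>\rho+4\delta$. By Pinsker's inequality and the continuity of entropy, the model $T_YV$ has $H'\ge H_T-O(1/m)\ge\rho+3\delta$. Lemma~\ref{lem:stair} for this model gives $A(\sigma\bz|\sigma\by)\ge(1-\eta)^2V(\bz|\by)$, except with probability $\theta\Gamma2^{ND_T}\le2\theta\Gamma^2/\eta=\eta$.
\end{IEEEproof}

\subsubsection{Block weights}
We now fix a short list of permutations, in the manner of Ahlswede's elimination technique \cite{Ahl78}. Draw $\sigma_1,\dots,\sigma_k$ independently and uniformly, and let $\kappa(\by,\bz)$ count those that are bad for $(\by,\bz)$. For each pair,
\[
\Pr[\kappa(\by,\bz)\ge N^2]\le(k\eta)^{N^2}\le2^{-N^2}.
\]
There are $2^{O(N)}$ pairs. Hence, except with probability $2^{-N}$, we have $\kappa\le N^2$ for all of them, and we assume this too. Put
\[
h_i(\bz)=h(\sigma_i\bz),\qquad A_i(\bz|\by)=A(\sigma_i\bz|\sigma_i\by).
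\]
Conjugating the sampler of \eqref{eq:mix} by $\sigma_i$ gives \emph{sampler $i$}, whose output law is
\begin{equation}
S_i(\bz|\by,a)=2^f\,\one\{h_i(\bz)=a\}\,A_i(\bz|\by).\label{eq:Si}
\end{equation}
The weight of a block is a smoothly truncated version of $V$:
\begin{align}
g_0(\bz|\by)&=\frac1m\sum_{j=1}^m\min\{V(\bz|\by),\tau2^{-j}\},\nonumber\\
g(\bz|\by)&=(1-2\eta)\Bigl(1-\frac{f\kappa(\by,\bz)}{k}\Bigr)g_0(\bz|\by).\label{eq:g}
\end{align}
Since $f\kappa/k\le r/N$, we have
\begin{equation}
(1-O(1/N))\,g_0\le g\le g_0\le V.\label{eq:gg}
\end{equation}
Let $\mu(\by)=\sum_{\bz}g(\bz|\by)$.

\begin{lem}\label{lem:g}
The weight has the following properties.

(a) $g(\bz|\by)\le\prod_{i=1}^kA_i(\bz|\by)^{1/k}$ for all $\by,\bz$.

(b) For neighbors $\by,\tilde\by$ and all $\bz$,
\begin{gather*}
g(\bz|\by)\le\Lambda(1+O(1/N))\,g(\bz|\tilde\by),\\
|\mu(\by)-\mu(\tilde\by)|=O(1/m).
\end{gather*}

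(c) For an i.i.d.\ source block $\mathbf Y$, $\E[1-\mu(\mathbf Y)]=O(N\eta)$.
\end{lem}
\begin{IEEEproof}
(a) If $\sigma_i$ is not bad, then $A_i\ge(1-2\eta)g_0$. In any case $A_i\ge(1-\eta)2^{-f}g_0$, by \eqref{eq:mix} and Lemma~\ref{lem:stair}. The geometric mean is therefore at least $(1-2\eta)2^{-f\kappa/k}g_0\ge g$.

(b) By \eqref{eq:gg} it is enough to treat $g_0$. The first claim follows from \eqref{eq:ldp}, because taking a minimum with a constant preserves the ratio bound. For the second, write
\begin{gather*}
\sum_{\bz}g_0(\bz|\by)=\E\,\phi(-\log V(\mathbf Z|\by)),\\
\phi(x)=\frac1m\sum_{j=1}^m\min\{1,\tau2^{x-j}\},
\end{gather*}
where $\mathbf Z\sim V(\cdot|\by)$. Summing a geometric series shows that $\phi$ is $(2/m)$-Lipschitz. Couple the outputs for $\by$ and $\tilde\by$ so that they agree outside the changed position. The two arguments of $\phi$ then differ in one nonnegative summand each, whose mean is an entropy and is at most $r$. The two sums thus differ by at most $4r/m$.

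(c) Let $(\mathbf Y,\mathbf Z)$ be i.i.d.\ from $P$. Its law is invariant under permutations, so Lemma~\ref{lem:perm} shows that each fixed $\sigma_i$ is bad with probability at most $\eta$. Moreover, $\tau2^{-m}\ge2^{-N(\rho+6\delta)}$, while $H(Z|Y)\ge H_0\ge\rho+7\delta$. Hoeffding's inequality gives
\begin{equation}
\Pr[V(\mathbf Z|\mathbf Y)>\tau2^{-m}]\le e^{-\Omega(\delta^2N)}\le\eta.\label{eq:cap}
\end{equation}
Outside this event $g_0=V$. Hence $\E[1-\mu(\mathbf Y)]\le(3+f)\eta$.
\end{IEEEproof}

\subsubsection{Coupling}
The $n$ symbols are divided into $m$ \emph{arrays}. An array has one block $\bz_b$ at each site $b\in[1:\ell+k^2]^2$. Let $p_i=(i,i^2)$ for $i\in[1:k]$. For a frozen vector $c=(c_v)$ with entries in $\{0,1\}^f$, the codewords of an array are the solutions of
\begin{equation}
\bigoplus_{j=1}^kh_j(\bz_{v+p_j})=c_v,\qquad v\in[1:\ell]^2.\label{eq:checks}
\end{equation}

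The points $p_i$ are the vertices of a convex polygon. As for algebraic shift systems in the plane \cite{Led78}, the equations can be solved successively from any vertex. \emph{Sweep $i$} visits the sites in increasing order of $\lambda_i(b)=2ib_1-b_2$, with ties broken arbitrarily. Because $\lambda_i(p_j)=i^2-(i-j)^2$, the site $v+p_i$ is the last one visited in equation $v$. There the sweep runs sampler $i$ with the target $a$ that makes this equation hold. At the sites that are not of this form, it runs sampler $i$ with a fresh uniform target. By \eqref{eq:Si}, sweep $i$ outputs each solution of \eqref{eq:checks} with probability $2^{f\ell^2}\prod_bA_i(\bz_b|\by_b)$.

Lemma~\ref{lem:g}(a) and the inequality of arithmetic and geometric means give the key bound. For every input and every output,
\begin{equation}
\prod_bg(\bz_b|\by_b)\le\frac1k\sum_{i=1}^k\prod_bA_i(\bz_b|\by_b).\label{eq:amgm}
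\end{equation}

\begin{rem}
No single sweep needs to be good for a given input and codeword, since every permutation may be bad somewhere in the array. The bound \eqref{eq:amgm} charges these failures to the individual blocks, and each block pays only a factor $1-O(1/N)$.
\end{rem}

\subsubsection{Encoder and decoder}
The \emph{basic encoder} uses only $y^n$. It may abort, in which case it sends a single symbol $\perp$ that does not reveal where or why it aborted.
\begin{enumerate}
\item[E1.] Abort with probability $\delta$.
\item[E2.] Run $J$ independent tests on every block $\by_b$, and abort if any test fails. A test draws $\bz\sim V(\cdot|\by_b)$ and fails with probability $\frac12\bigl(1-g(\bz|\by_b)/V(\bz|\by_b)\bigr)$.
\item[E3.] Draw one uniform frozen vector $c$ for all $m$ arrays.
\item[E4.] In each array, run a uniformly chosen sweep. Accept its output with probability equal to the left side of \eqref{eq:amgm} divided by the right side. Abort if any array is rejected.
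\end{enumerate}
Rejection with a failure symbol is familiar from \cite{BS15}, and the reuse of frozen bits from \cite{CBK18}. Steps E1 and E2 serve to make the event $M=\perp$ private.

If there is no abort, the codewords are described in the order of sweep~1, whichever sweeps produced them. Let $\mathcal F=\mathcal F(P)$. Let $\mathcal D$ be a set of at least $m(r-H(Z)-\delta)$ low indices for the source $Z$ without side information. All indices in $\mathcal F$ are high, since $H_0\ge\rho+3\delta$, so $\mathcal F$ and $\mathcal D$ are disjoint. The message contains:
\begin{itemize}
\item the frozen vector $c$;
\item the blocks at the sites not of the form $v+p_1$, uncoded;
\item for every other block, the transformed bits of $\sigma_1\bz_b$, omitting those at full times with index in $\mathcal F\cup\mathcal D$.
\end{itemize}
The decoder follows sweep~1 and obtains $h_1(\bz_b)$ from \eqref{eq:checks}. At each full time, it sets the bits in $\mathcal D$ to their most likely values given the earlier bits of their rows, and then solves for the bits in $\mathcal F$. It outputs the symbols $\hat x$ labeled by the recovered blocks. On $\perp$, or on an unused label, it outputs fixed symbols.

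\subsubsection{Using the source $X$}
When $X$ is not a function of $Y$, the samplers must also depend on $\bx$. We arrange this so that their law given $\by$ is almost unchanged. Let $A_i^*(\bz|\bx,\by)=A_P(\sigma_i\bz|\sigma_i\bx,\sigma_i\by)$, which has a sampler for the syndrome $h_i$. Suppressing arguments, define
\[
\pi(\bz)=(1-\eta)\min\Bigl\{1,\frac V{A_i}\Bigr\}\sum_{\bx'}P(\bx'|\by,\bz)\min\Bigl\{1,\frac{A_i^*}W\Bigr\},
\]
where the last minimum is evaluated at $\bx'$, and $\pi(\bz)=0$ if $V(\bz|\by)=0$. A coin of bias $\pi(\bz)$ can be tossed efficiently by drawing $\bx'$. The \emph{full encoder} replaces each call of sampler $i$ by the following two steps.
\begin{enumerate}
\item[X1.] Run the sampler of $A_i^*$ with target $a$. Return its output with probability
\[
(1-\eta)\min\{1,W/A_i^*\}\min\{1,A_i/V\},
\]
which is read as zero if $W=0$ or $V=0$.
\item[X2.] Otherwise, make up to $\eta^{-2}$ trials. Each trial draws $\bz\sim S_i(\cdot|\by,a)$ and returns it with probability $1-\pi(\bz)$. Abort if no trial returns.
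\end{enumerate}

\begin{lem}\label{lem:lift}
For all $\by,i,a$, and on average over $\bx\sim Q(\cdot|\by)$, steps X1--X2 return $\bz$ with a probability between $(1-\eta)S_i(\bz|\by,a)$ and $S_i(\bz|\by,a)$.
\end{lem}
\begin{IEEEproof}
Step X1 returns $\bz$ with probability $2^f\one\{h_i(\bz)=a\}$ times
\begin{equation}
(1-\eta)\min\{A_i^*,W\}\min\{1,A_i/V\}.\label{eq:X1}
\end{equation}
Use $Q(\bx|\by)W(\bz|\bx,\by)=V(\bz|\by)P(\bx|\by,\bz)$ to average over $\bx$. The result is $S_i(\bz|\by,a)\pi(\bz)$. Let $\bar\pi\le1-\eta$ be its sum over $\bz$. Step X2 is reached with probability $1-\bar\pi$, it does not use $\bx$, and each of its trials fails with probability $\bar\pi$. The total probability of $\bz$ is therefore
\[
S_i(\bz|\by,a)\bigl[\pi(\bz)+(1-\pi(\bz))(1-\bar\pi^{\eta^{-2}})\bigr].
\]
Finally, $\bar\pi^{\eta^{-2}}\le e^{-1/\eta}\le\eta$.
\end{IEEEproof}

\subsection{Optimality of coupled polar codes}

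We first treat the memoryless source, and then remove the source statistics in Proposition~\ref{prop:db}.

\begin{thm}\label{thm:main}
Fix a memoryless source on finite alphabets, a level $0<\epsilon<\infty$, and $(R,D,\Delta)\in\mathcal R(\epsilon)$. For every $0<\delta<1$ there is an $(n,R+\delta,D+\delta,\Delta-\delta,\epsilon)$ code with $n\le\mathrm{poly}(1/\delta)$, whose encoder and decoder halt within $\mathrm{poly}(1/\delta)$ steps for all inputs and all coin tosses. A randomized algorithm outputs such a code in $\mathrm{poly}(1/\delta)$ steps with probability at least $1-2^{-1/\delta}$. In particular, $\mathcal R^*(\epsilon)=\mathcal R(\epsilon)$.
\end{thm}

\begin{IEEEproof}
Take a test channel that satisfies \eqref{eq:ldp} and \eqref{eq:region}. The code first \emph{resamples} the source: each pair $(x_t,y_t)$ is independently replaced, with probability $\delta$, by a fresh pair drawn from $Q$. It then runs the full encoder. We show that the three gaps are $O(\delta\log(1/\delta))$, which suffices after rescaling $\delta$. The resampling is ignored until we say otherwise.

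\emph{Privacy of codewords.} Step E2 is passed with probability
\[
\psi(y^n)=\prod_b\Bigl(\frac{1+\mu(\by_b)}2\Bigr)^J,
\]
where $b$ now ranges over the blocks of all arrays. Suppose that every array of $z^n$ satisfies \eqref{eq:checks} for the vector $c$. The basic encoder produces $(c,z^n)$ with probability exactly
\begin{equation}
(1-\delta)\,\psi(y^n)\,2^{(m-1)f\ell^2}\prod_bg(\bz_b|\by_b),\label{eq:law}
\end{equation}
and it never produces any other pair. Passing to a neighbor $\tilde y^n$ changes one block. By Lemma~\ref{lem:g}(b) and \eqref{eq:small},
\begin{equation}
\psi(y^n)/\psi(\tilde y^n)\le(1+O(1/m))^J=1+O(\delta^2).\label{eq:psi}
\end{equation}
The same lemma then shows that \eqref{eq:law} changes by a factor of at most $\Lambda+O(\delta^2)$. Every message other than $\perp$ is a function of $(c,z^n)$ and inherits this bound.

\emph{Privacy of an abort.} Let $\gamma(y^n)$ be the probability that all arrays are accepted in E4, and let $\xi(y^n)=\sum_b(1-\mu(\by_b))$. On average over $c$, an array is accepted with probability equal to the product of $\mu(\by_b)$ over its blocks. The union bound gives $1-\gamma\le\xi$. Since $\psi\le e^{-J\xi/2}$,
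\[
0\le\psi-\psi\gamma\le\xi e^{-J\xi/2}\le1/J\le\delta^2.
\]
Together with \eqref{eq:psi}, this shows that
\[
\Pr[M=\perp|\,y^n]=1-(1-\delta)\psi(y^n)\gamma(y^n)
\]
changes by $O(\delta^2)$ between neighbors. This probability is at least $\delta$, so its ratio is at most $1+O(\delta)\le\Lambda$.

\emph{Privacy of the full encoder.} Given $y^n$, the blocks $\bx_b$ are independent. Each is used in one call of X1--X2, whose arguments $i$ and $a$ are determined beforehand. By Lemma~\ref{lem:lift}, the probability of each pair $(c,z^n)$ lies between $1-n\eta$ and $1$ times \eqref{eq:law}. The abort probability thus increases by at most $n\eta\le\delta^2$. Hence the full encoder satisfies \eqref{eq:dp} with $e^\epsilon$ replaced by some $\Lambda'=\Lambda+O(\delta^2)$.

\emph{Removing the excess.} We now include the resampling. Given the original and the resampled private sequences, the resampled $X$-sequence still follows the channel $Q(x|y)$ from the latter. Fix a message and neighbors that differ at position $t$. Let $\chi(y)$ be the probability of the message given that the resampled private symbol at $t$ is $y$. This function is the same for both neighbors, and $\max\chi\le\Lambda'\min\chi$. The probability of the message given $y^n$ is
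\[
(1-\delta)\chi(y_t)+\delta\sum_yQ(y)\chi(y).
\]
It is at least $\min\chi$, and it changes by at most $(1-\delta)(\Lambda'-1)\min\chi$ with $y_t$. The ratio is therefore at most
\begin{equation}
1+(1-\delta)(\Lambda'-1)\le\Lambda-\delta(\Lambda-1)+O(\delta^2)\le\Lambda.\label{eq:amp}
\end{equation}
This proves \eqref{eq:dp}.

\emph{Rate.} The frozen vector costs $f\ell^2\le rn/m$ bits. The uncoded blocks form a fraction of at most $2/k$ of all blocks. Every other block costs at most
\[
m^2(w-f_0-|\mathcal D|)+w^2\le N\bigl(H(Z)-H_0+O(\delta)\bigr)
\]
bits. Since $H(Z)-H_0=I(XY;\hat X)$, the rate is at most $R+O(\delta)$.

\emph{Distortion and equivocation.} Consider the full encoder without resampling. For a block $\by$, let $e(\by)$ be the sum of three terms:
\begin{itemize}
\item $1-\mu(\by)$;
\item one minus the sum of \eqref{eq:X1} over $\bz$, averaged over $i$ and over $\bx\sim Q(\cdot|\by)$;
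\item the probability that a block $\bz\sim V(\cdot|\by)$ is decoded wrongly from its correct syndrome and transmitted bits.
\end{itemize}
For a source block $\mathbf Y$, the first term has mean $O(N\eta)$ by Lemma~\ref{lem:g}(c). The second has mean $O(\eta)$. Indeed, under $P$ we have $A_i^*\ge(1-\eta)W$ except with probability $\theta$, by Lemma~\ref{lem:stair}. We also have $A_i\ge(1-2\eta)V$ except with probability $2\eta$, by Lemma~\ref{lem:perm} and \eqref{eq:cap}. The third term has mean at most $rN\zeta\le\eta$, because the error probability of a bit is at most its conditional entropy. Thus $\E\,e(\mathbf Y)=O(N\eta)$.

Condition on $y^n$. For the analysis, let the encoder finish all its steps even after an abort, with an arbitrary block if X2 fails. Within one array and for a fixed sweep, each target $a$ is uniform and independent of the source and of the earlier blocks, because $c$ is uniform. The pairs $(\bx_b,\bz_b)$ of this array are therefore independent. The law of each dominates $Q(\bx|\by_b)$ times \eqref{eq:X1}, and so does $P(\bx,\bz|\by_b)$. The second terms of $e$ thus bound the distance of the array from its ideal law. The third terms bound the probability of a decoding error under that law. The abort probability is at most $\delta+(J/2+1)\xi+n\eta$. Hence, for every $t$, the law of $(X_t,\hat X_t)$ given $y^n$ is within
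\begin{equation}
2\delta+2J\sum_be(\by_b)\label{eq:fid}
\end{equation}
of $P(x,\hat x|y_t)$.

By \eqref{eq:small}, the mean of \eqref{eq:fid} is $O(\delta)$. Resampling preserves the source law and alters a given pair with probability at most $\delta$. In the final code, each triple $(X_t,Y_t,\hat X_t)$ is therefore within $O(\delta)$ of its target law. This gives distortion at most $D+O(\delta)$. By the continuity of entropy and the rate bound,
\begin{align*}
H(Y^n|M)&\ge nH(XY)-H(M)-\sum_tH(X_t|Y_t,\hat X_t)\\
&\ge n\bigl(H(Y|\hat X)-O(\delta\log(1/\delta))\bigr).
\end{align*}

\emph{Complexity and design.} The quantities $n$, $k$, $\Gamma$, $J$ and $\eta^{-1}$ are polynomial in $1/\delta$. All loops are bounded by polynomials in these quantities. The functions $A_i$, $A_i^*$, $\kappa$ and $g$ are evaluated by successive cancellation.

The design consists of $\Psi$, the permutations and the index sets. Each $H_i$ is the mean of a $[0,1]$-valued variable that can be sampled efficiently. With polynomially many samples, all these means are estimated within $\zeta/4$, except with probability $2^{-N}$. Declare an index high or low if its estimate is within $3\zeta/4$ of $1$ or $0$. The declared indices are then truly high or low, and they include all those supplied by Lemma~\ref{lem:pol} with $C+1$. Adding the failure probabilities for $\Psi$ and for the permutations gives a total of at most $2^{-\sqrt m}\le2^{-1/\delta}$.

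The equality of the regions now follows from Lemma~\ref{lem:outer}.
\end{IEEEproof}

\begin{rem}\label{rem:bits}
If $Q$, $W$ and $\delta$ are rational, all biases used by the encoder are rationals of polynomial length. Rounding them to polynomially many binary digits changes the probability of each execution by a factor $1\pm\eta$, which the slack in \eqref{eq:amp} absorbs. The code then runs with fair coins in a polynomial number of bit operations.
\end{rem}

We write $I(T,V)$ for the mutual information of the channel $V$ under the input pmf $T$.

\begin{prop}\label{prop:db}
Let $V(\hat x|y)$ be a channel on finite alphabets that satisfies \eqref{eq:ldp} with $0<\epsilon<\infty$. For every $0<\delta<1$ there is an $\epsilon$-differentially private variable-length code, with blocklength and worst-case running time $\mathrm{poly}(1/\delta)$, such that the following holds for every database. If the database has type $T$, the expected rate is at most $I(T,V)+\delta$, and the law of each $\hat X_t$ is within $\delta$ of $V(\cdot|y_t)$.
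\end{prop}
\begin{IEEEproof}
Take $X=Y$. The length $n$ and the constants above do not depend on $Q$. Use a database of $n$ segments, each of length $n$. First replace each symbol, with probability $\delta$, by a uniform symbol. Then draw one uniform permutation of $[1:n]$, apply it to every segment, and send it, at a rate cost of $O(n^{-1}\log n)$.

In each segment, let $n_y$ be the number of occurrences of $y$. Send the values $\hat n_y=n_y+N+G_y$, clipped to $[1:n+2N]$. Here the $G_y$ are independent integers with $\Pr[G_y=j]$ proportional to $(1+\delta^2)^{-|j|}$. Let $\hat Q$ be the pmf proportional to $(\hat n_y)$. Encode the segment with the full encoder designed for $\hat Q$, without further resampling. There are polynomially many possible $\hat Q$, so all these codes can be prepared in advance.

A change of one resampled symbol affects one segment and two of its counts. Its effect on the probability of a message is at most a factor $(1+\delta^2)^2\Lambda'=\Lambda+O(\delta^2)$. As in \eqref{eq:amp}, the initial resampling reduces this to $\Lambda$.

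In a given segment, $n_y\le\hat n_y\le n_y+2N$ holds for all $y$, except with probability $\delta$. Condition on the resampled database and on such counts. Each block of the segment is then a sample without replacement, so it equals $\by$ with probability at most
\[
\Bigl(\frac{n+2|\mathcal Y|N}{n-N}\Bigr)^N\hat Q(\by)\le2\hat Q(\by).
\]
The mean of \eqref{eq:fid} over the permutation is therefore $O(\delta)$. After the decoder undoes the permutation, each $\hat X_t$ is within $O(\delta)$ of $V(\cdot|y_t)$.

A segment has rate at most $I(\hat Q,V)+O(\delta)$. The mean of $\hat Q$ over the segments and the coins is within $O(\delta)$ of $T$. By the concavity and continuity of $I(\cdot,V)$, the expected rate is at most $I(T,V)+O(\delta\log(1/\delta))$. Rescaling $\delta$ completes the proof.
\end{IEEEproof}

\section{Suboptimality of Standard Polar Codes}

Let $X=Y$ be a uniform bit, let $d$ be the Hamming distortion, and fix $0<D<1/2$. Put $R_D=1-h_2(D)$ and $\epsilon_D=\ln((1-D)/D)$. The binary symmetric test channel with crossover probability $D$ is $\epsilon_D$-private. By Theorem~\ref{thm:main}, the point $(R_D,D)$ can be approached at level $\epsilon_D$. No smaller level is possible, since \eqref{eq:ldp} forces a distortion of at least $1/(1+e^\epsilon)$.

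For this test channel, let $\mathcal F_n$ be the frozen set of \cite{MKS15}. With $U^n=\hat X^nG_n$, it contains the indices for which the Bhattacharyya parameter of $U_i$ given $(U^{i-1},X^n)$ is at least $1-2^{-n^\beta}$, where $0<\beta<1/2$. For any binary memoryless source with side information, the fraction of such indices tends to the conditional entropy \cite{KU10,HY13}. Let $\mathcal C_n$ be the coset code obtained by fixing the bits in $\mathcal F_n$ to arbitrary values.

\begin{prop}\label{prop:two}
Consider any $\epsilon_n$-differentially private encoders with reconstructions in $\mathcal C_n$ and expected distortion at most $D+o(1)$ on the uniform binary source. Then
\[
\liminf_{n\to\infty}\epsilon_n\ge2\epsilon_D.
\]
Conversely, such encoders exist with $\epsilon_n=2\epsilon_D$.
\end{prop}
\begin{IEEEproof}
The idea is to perturb the source so that each flipped bit destroys almost $2\epsilon_D$ nats of information about the codeword. Privacy allows at most $\epsilon_n$ nats per flip.

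We have $\log|\mathcal C_n|=nR_D+o(n)$, and the rate-distortion converse gives $I(X^n;\hat X^n)\ge nR_D-o(n)$. With $E^n=X^n\oplus\hat X^n$, it follows that
\begin{equation}
\begin{gathered}
H(\hat X^n)=nR_D+o(n),\quad H(\hat X^n|X^n)=o(n),\\
H(E^n|\hat X^n)=nh_2(D)+o(n).
\end{gathered}\label{eq:ent}
\end{equation}
By the last identity and the distortion bound, the conditional divergence of $E^n$ given $\hat X^n$ from the i.i.d.\ Bernoulli$(D)$ law is $o(n)$.

Fix a power of two $L\ge2$, and write sequences as matrices with $L$ consecutive rows of length $n'=n/L$. Let $\nu$ be the i.i.d.\ Bernoulli$(D)$ law of a column. For a pmf on columns $e$, let $\Phi$ be the conditional entropy of $e$ given the unordered pair $\{e,\bar e\}$, where $\bar e$ is the complement of $e$.

Let $B$ consist of the first $n-n'$ bits of $U^n$. Since $G_n=G_L\otimes G_{n'}$, knowing $B$ is equivalent to knowing each column of $\hat X^n$ up to complement. The remaining bits are the last row of $\hat X^n$ multiplied by $G_{n'}$. Under the test channel, they are thus the polar transform of a memoryless source with conditional entropy $\Phi(\nu)$. Hence $n'\Phi(\nu)+o(n)$ of them are frozen. Counting the unfrozen bits in $B$ shows that, for the given encoders,
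\begin{equation}
H(B)\le nR_D-n'(1-\Phi(\nu))+o(n).\label{eq:HB}
\end{equation}

Now fix a small $\alpha>0$. Independently change each column of $E^n$ that equals $(0,1,\dots,1)$ into $(1,\dots,1)$, with probability $\alpha/\nu(0,1,\dots,1)$. Call the result $\tilde E^n$, and let $\tilde X^n=\hat X^n\oplus\tilde E^n$. This operation maps $\nu$ to a pmf $\nu_\alpha$ of full support, by moving mass $\alpha$ between the two columns. By data processing, the conditional divergence of $\tilde E^n$ given $\hat X^n$ from $\nu_\alpha^{n'}$ is $o(n)$.

The reference laws are products. Therefore the average column laws of $E^n$ and $\tilde E^n$ tend to $\nu$ and $\nu_\alpha$. It follows that the expected number of flips is $\alpha n'+o(n)$, and that
\[
H(\tilde X^n|\hat X^n)=n'H(\nu_\alpha)+o(n).
\]
Given $B$, a column of $\tilde X^n$ is determined by one bit and by the corresponding column of $\tilde E^n$ up to complement. Hence
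\[
H(\tilde X^n|B)\le n'\bigl(1+H(\nu_\alpha)-\Phi(\nu_\alpha)\bigr)+o(n).
\]
Insert these two estimates and \eqref{eq:HB} into
\[
I(\hat X^n;\tilde X^n)\le H(B)+H(\tilde X^n|B)-H(\tilde X^n|\hat X^n).
\]
With \eqref{eq:ent}, we obtain
\begin{equation}
H(\hat X^n|\tilde X^n)\ge n'\bigl(\Phi(\nu_\alpha)-\Phi(\nu)\bigr)-o(n).\label{eq:low}
\end{equation}

On the other hand, let $K(\hat x^n|x^n)$ be the law of the reconstruction under the given encoder. Entropy is at most cross-entropy. Applying \eqref{eq:dp} once for each flip gives
\begin{align}
H(\hat X^n|\tilde X^n)&\le\E[-\log K(\hat X^n|\tilde X^n)]\nonumber\\
&\le H(\hat X^n|X^n)+\frac{\epsilon_n}{\ln2}(\alpha n'+o(n)).\label{eq:up}
\end{align}
Combine \eqref{eq:ent}, \eqref{eq:low} and \eqref{eq:up}, let $n\to\infty$, and then let $\alpha\to0$. The partial derivative of $\Phi$ with respect to $\nu(e)$ is $\log(1+\nu(\bar e)/\nu(e))$. Therefore
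\[
\liminf_{n\to\infty}\epsilon_n\ge\ln\frac{1+e^{L\epsilon_D}}{1+e^{(L-2)\epsilon_D}}.
\]
The right side tends to $2\epsilon_D$ as $L\to\infty$.

For the converse statement, select $\hat x^n\in\mathcal C_n$ with probability proportional to $\exp(-\epsilon_D\sum_td(x_t,\hat x_t))$. This is the exponential mechanism \cite{MT07}. It is $2\epsilon_D$-private, since the weight and its normalizing sum each change by a factor of at most $e^{\epsilon_D}$. It coincides with the test channel conditioned on the frozen bits. Under the test channel, $(X^n,U_{\mathcal F_n})$ has divergence at most $2n2^{-n^\beta}$ from the uniform law. The distortion averaged over a uniform frozen vector is thus $D+o(1)$. By translation of the uniform source, it is the same for every frozen vector.
\end{IEEEproof}

\begin{rem}
The exponents in Theorem~\ref{thm:main} are large and depend on the alphabets, so the result concerns complexity and is not a practical design. We do not know how to verify the condition $\kappa\le N^2$ efficiently, and a deterministic polynomial-time design remains open.
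\end{rem}

\appendix

\emph{Proof of Lemma~\ref{lem:pol}:} Treat one bit plane at a time, with the earlier planes included in $S$, so that $Z$ is a bit. The entropies $H_i$ are then those of the channels synthesized from the symmetric channel $u\mapsto(u\oplus Z,S)$ \cite{HY13}. Let $m=2^q$, and follow a uniformly random path of $q$ polarization steps. Denote the entropy and the Bhattacharyya parameter along the path by $\mathsf H$ and $\mathsf B$. We use three known facts.
\begin{itemize}
\item In each step, $\E\sqrt{\mathsf H(1-\mathsf H)}$ contracts by a universal factor smaller than one \cite[Lemma~8]{GX15}.
\item $\mathsf B^2\le\mathsf H\le\mathsf B$ \cite[Eq.~(1)]{GX15}.
\item The two successors of $\mathsf B$ satisfy $\mathsf B^+=\mathsf B^2$ and $\mathsf B\sqrt{2-\mathsf B^2}\le\mathsf B^-\le2\mathsf B$ \cite{Ari09,KU10}.
\end{itemize}

By the first two facts and Markov's inequality, there is a universal $c_1>0$ with the following property for large $q$. After $\lfloor q/2\rfloor$ steps, one of $\mathsf B$ and $1-\mathsf B^2$ is at most $2^{-c_1q}$, except with probability $2^{-c_1q}$. Call this quantity $x$. By the third fact, each later step maps $x$ to at most $2x$, and one of its two branches maps $x$ to at most $x^2$.

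Split the remaining steps into groups of $j=\lfloor c_2q\rfloor$ steps, where $0<c_2\le c_1/4$, leaving fewer than $j$ steps at the end. There are at least $\lfloor1/(2c_2)\rfloor$ groups. Except with probability $O(m^{-c_2})$, every group contains a squaring. Such a group maps $x$ to at most $2^{2j}x^2\le x^{3/2}$, and the leftover steps cost a factor of at most $2^j$. If $c_2$ is small enough in terms of $C$, the final value is at most $m^{-C}$. The second fact then gives $\mathsf H\le m^{-C}$ or $\mathsf H\ge1-m^{-C}$.

Over all $r$ planes, only $O(rm^{1-c_2})$ indices therefore have $m^{-C}<H_i<1-m^{-C}$. We may assume $C\ge1$. Since $\sum_iH_i=mH(Z|S)$, both counts in the lemma follow for $c=2/c_2$ and small $\delta$. None of the constants depends on the law of $(S,Z)$. \hfill$\blacksquare$

\end{document}
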